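# A SHORT PROOF OF DUALITY FOR CONSTRAINED AND IMPULSIVE LINEAR QUADRATIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the duality theorem of Hermosilla and Wolenski for linear quadratic problems with input and state constraints. We work under their convexity and strict feasibility hypotheses, on a time interval of positive length. The proof uses one Hahn-Banach argument, the projection onto a convex set, and integration by parts. The impulsive primal problem is taken in calculus of variations form, with a lower semicontinuous Lagrangian. For the form with explicit impulsive controls, we show that two of the four published assertions can fail. We prove them when the control set is polyhedral or satisfies a standard recession condition.

## 1. INTRODUCTION

We consider Linear Quadratic (LQ) control problems with convex constraints on the input and the state, and with a control cost that need not be coercive. Both the problem and its dual then call for trajectories with jumps. The main theorem of Hermosilla and Wolenski (2017), cited below as [HW], identifies the lower semicontinuous envelopes of the two value functions with the values of problems over arcs of bounded variation. It also links the primal and dual values by conjugacy.

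The coercive case without state constraints is due to Rockafellar and Wolenski (2000). The proof in [HW] starts from the duality and approximation theorems for two-endpoint problems in Rockafellar (1976, Theorems 3 and 3'), and adds a minimax theorem and a relative interior argument. Hermosilla and Wolenski (2019) treat general fully convex Bolza problems. Another general duality theory is given by Pennanen and Perkkiö (2014). It rests on a formula for the conjugate of an integral functional, whose general proof uses an interchange rule, Lusin's theorem and Michael's selection theorem; see Rockafellar (1971b) and Perkkiö (2017).

Our proof of the theorem uses none of these results. We compute the conjugate of the *ordinary* value function for an arbitrary finite convex terminal cost (Lemma 4.2). The dual problem has the same form as the primal one, so this single computation yields all four extended value functions and their lower semicontinuity. Weak duality then finishes the proof. No arc with jumps has to be approximated, and no compactness argument for arcs is needed.

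Several ingredients are borrowed. Shifting the state inside the Lagrangian, and using dual arcs of bounded variation together with integration by parts, are ideas of Rockafellar (1971a, 1972, 1976). The auxiliary terminal costs in Section 4.2 come from [HW, Section 4.3]. Lemma 4.1 is the time-independent case of the conjugacy formula mentioned above. We prove it in a few lines by a projection, which amounts to regularizing a support function in the manner of Moreau (1965).

The published statement needs a correction. In [HW] the extended primal problem is defined with impulsive controls, identified with a calculus of variations problem, and then studied in the latter form. This identification can fail, and with it the two assertions of the theorem that involve the extended primal problem (Example 2.1). We prove the whole theorem for the calculus of variations form with closed Lagrangian, with no added hypothesis on the data. Corollary 2.1 transfers it to the control form under an extra condition. Remark 2.1 treats an interval of length zero.

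Section 2 states the problems and the results. Section 3 puts the primal and dual problems in a common form. Section 4 contains the proofs, and Section 5 some closing comments.

### 1.1. Notation, basic definitions, and preliminaries

We write $\mathcal F(\mathbb R^k)$ for the proper, convex, lower semicontinuous functions on $\mathbb R^k$. The conjugate of $f$ is $f^*$ and its lower semicontinuous envelope is $\operatorname{cl}f$. A convex set $\mathbf Z$ has indicator $\delta_{\mathbf Z}$, support function $\sigma_{\mathbf Z}$, recession cone $\mathbf Z_\infty$ and relative interior $\operatorname{ri}\mathbf Z$. For a square matrix $M$, let $f_M(z)=\frac12\langle Mz,z\rangle$. We use two textbook facts.

* **(F1)** If $f$ is proper and convex on $\mathbb R^k$, then $f^*\in\mathcal F(\mathbb R^k)$, $f^{**}=\operatorname{cl}f$, and $\operatorname{cl}f=f$ on $\operatorname{ri}(\operatorname{dom}f)$ (Rockafellar, 1970, Theorems 7.4 and 12.2).
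* **(F2)** If $\varphi:E\to[-\infty,+\infty]$ is convex on a normed space and bounded above near $0$, then $-\varphi(0)=\min_{E^*}\varphi^*$. Indeed, if $\varphi(0)$ is finite, the Hahn-Banach theorem gives a subgradient at $0$. Otherwise both sides are $+\infty$.

Fix $0\le\tau<T$. All integrals are over the closed interval $[\tau,T]$. The spaces of continuous, absolutely continuous and Lebesgue integrable functions on it are $\mathbf C$, $\mathbf{AC}$ and $\mathbf L^1$. With the supremum norm, the dual of $\mathbf C$ is the space of finite vector Borel measures.

An arc $y\in\mathbf{BV}$ is given by an initial value $y(\tau^-)\in\mathbb R^n$ and such a measure $dy$, through

$$y(t^-)=y(\tau^-)+dy([\tau,t)),\qquad y(t)=y(t^+)=y(\tau^-)+dy([\tau,t]).$$

For $x,y\in\mathbf{BV}$, Fubini's theorem gives

$$\langle x(T^+),y(T^+)\rangle-\langle x(\tau^-),y(\tau^-)\rangle=\int\langle x(t^+),dy\rangle+\int\langle y(t^-),dx\rangle. \tag{1}$$

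We write the Lebesgue decomposition of a vector measure as $d\nu=a\,dt+\pi\,d\mu$, with $\mu\ge0$ singular. In particular $dy=\dot y\,dt+\pi_y\,d\mu$. For $f\in\mathcal F(\mathbb R^k)$, set

$$S_f(\nu)=\int f^*(a)\,dt+\int\sigma_{\operatorname{dom}f}(\pi)\,d\mu .$$

This does not depend on the choice of $\mu$. Proper convex functions have affine minorants, so none of the integrals in this paper equals $-\infty$. By Fenchel's inequality,

$$\int\langle z,d\nu\rangle\le\int f(z)\,dt+S_f(\nu)\quad\text{for every bounded Borel } z:[\tau,T]\to\overline{\operatorname{dom}f}. \tag{2}$$

## 2. LQ AND DUAL PROBLEMS

The data are sets $\mathbf X\subseteq\mathbb R^n$ and $\mathbf U\subseteq\mathbb R^m$, and matrices $A,P,Q\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $R\in\mathbb R^{m\times m}$. Put

$$F=f_P+\delta_{\mathbf X},\qquad r=f_R+\delta_{\mathbf U},\qquad G(y)=r^*(B^*y),\qquad \mathbf Y=\operatorname{dom}G .$$

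In [HW], $F^*$ and $r^*$ are called $g_{P,\mathbf X}$ and $g_{R,\mathbf U}$. The hypotheses are those of that paper.

**Hypothesis 1.** *The sets $\mathbf X,\mathbf U$ are nonempty, closed and convex. The matrices $P,Q,R$ are symmetric, with $P,Q$ positive definite and $R$ positive semi-definite.*

**Hypothesis 2.** *The set $\mathbf Y$ has nonempty interior, and some absolutely continuous $x:[0,T]\to\operatorname{int}\mathbf X$ satisfies $\dot x\in Ax+B\mathbf U$ a.e.*

The arc in $\operatorname{int}\mathbf Y$ also required in [HW] can be taken constant. Under Hypothesis 1, the functions $F,r,G$ are proper, convex and lower semicontinuous, $F^*$ is finite everywhere, and $0\in\mathbf Y$.

### 2.1. LQ problem

**Problem 2.1** (LQ problem). *For $\xi\in\mathbb R^n$, find*

$$\vartheta_\tau(\xi)=\inf\Big\{\int[F(x)+r(u)]\,dt+f_Q(x(T))\ \Big|\ x\in\mathbf{AC},\ u\in\mathbf L^1,\ \dot x=Ax+Bu,\ x(\tau)=\xi\Big\}.$$

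The constraints are implicit: a finite cost forces $u(t)\in\mathbf U$ a.e. and $x(t)\in\mathbf X$ for all $t$.

### 2.2. Dual problem

**Problem 2.2** (Dual problem). *For $\eta\in\mathbb R^n$, find*

$$\omega_\tau(\eta)=\inf\Big\{\int[G(y)+F^*(\dot y+A^*y)]\,dt+f_{Q^{-1}}(y(T))\ \Big|\ y\in\mathbf{AC},\ y(\tau)=-\eta\Big\}.$$

Here a finite cost forces $y(t)\in\overline{\mathbf Y}$ for all $t$. Both $\vartheta_\tau$ and $\omega_\tau$ are convex, being infima of convex functionals under linear constraints.

### 2.3. Extended LQ problems and their duals

For $x,y\in\mathbf{BV}$, define

$$J(x)=\int F(x)\,dt+S_G(dx-Ax\,dt),\qquad I(y)=\int G(y)\,dt+S_F(dy+A^*y\,dt).$$

If $J(x)$ is finite, then $x(t)\in\mathbf X$ a.e. Hence all the values $x(t^\pm)$ lie in $\mathbf X$, except possibly $x(\tau^-)$ and $x(T^+)$. The same holds for $I$, $y$ and $\overline{\mathbf Y}$. Each extended problem has two versions, according to whether these two endpoint values are constrained.

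**Problem 2.3** (Extended LQ problem). *For $\xi\in\mathbb R^n$, find*

$$\mathbf v^{\rm ext}_\tau(\xi)=\inf\{J(x)+f_Q(x(T^+))\mid x\in\mathbf{BV},\ x(\tau^-)=\xi\}.$$

*With the additional constraint $x(\tau^-),x(T^+)\in\mathbf X$, the value is denoted by $\vartheta^{\rm ext}_\tau(\xi)$.*

**Problem 2.4** (Extended dual problem). *For $\eta\in\mathbb R^n$, find*

$$\mathbf w^{\rm ext}_\tau(\eta)=\inf\{I(y)+f_{Q^{-1}}(y(T^+))\mid y\in\mathbf{BV},\ y(\tau^-)=-\eta\}.$$

*With the additional constraint $y(\tau^-),y(T^+)\in\overline{\mathbf Y}$, the value is denoted by $\omega^{\rm ext}_\tau(\eta)$.*

Since $\mathbf{AC}\subseteq\mathbf{BV}$ and $G^*(Bu)\le r(u)$, we have

$$\vartheta^{\rm ext}_\tau\le\vartheta_\tau,\qquad\omega^{\rm ext}_\tau\le\omega_\tau. \tag{3}$$

Weak duality takes the following form.

**Proposition 2.1.** *Under Hypothesis 1, $(\mathbf w^{\rm ext}_\tau)^*\le\vartheta^{\rm ext}_\tau$ and $(\mathbf v^{\rm ext}_\tau)^*\le\omega^{\rm ext}_\tau$ for every $\tau\in[0,T)$.*

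Problem 2.4 is the extended dual problem of [HW]. Problem 2.3 is the problem of [HW, Section 3.1], with the Lagrangian closed. The Lagrangian there is $F(x)+h(v-Ax)$, where

$$h(v)=\inf\{r(u)\mid Bu=v\}.$$

We have $h^*=G$, so $\operatorname{cl}h=G^*$, and the recession function of $G^*$ is $\sigma_{\mathbf Y}$. Lemma 1.1 of [HW] asserts that $h$ is lower semicontinuous. Whenever it is, $J$ is exactly the functional used there.

The control form of the extended problem, which is Problem 2.3 in [HW], is the following.

**Problem 2.5** (Control form). *Minimize $\int[F(x)+r(u)]\,dt+f_Q(x(T^+))$ over $x\in\mathbf{BV}$, $u\in\mathbf L^1$ and $\mu$-integrable $\theta$, subject to $x(\tau^-)=\xi$ and*

$$\dot x=Ax+Bu\quad dt\text{-a.e.},\qquad \pi_x=B\theta,\quad\theta\in\ker R\cap\mathbf U_\infty\quad d\mu\text{-a.e.}$$

*The value is denoted by $\hat{\mathbf v}^{\rm ext}_\tau(\xi)$, and by $\hat\vartheta^{\rm ext}_\tau(\xi)$ if $x(\tau^-),x(T^+)\in\mathbf X$ is also required.*

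### 2.4. Main results

The next two statements correspond to Theorems 2.1 and 2.2 of [HW].

**Theorem 2.1.** *Assume Hypotheses 1 and 2 and let $\tau\in[0,T)$. The value functions of Problems 2.1–2.4 satisfy $\operatorname{cl}\vartheta_\tau=\vartheta^{\rm ext}_\tau$ and $\operatorname{cl}\omega_\tau=\omega^{\rm ext}_\tau$, and*

$$(\mathbf w^{\rm ext}_\tau)^*=\vartheta_\tau\ \text{ on }\operatorname{ri}(\operatorname{dom}\vartheta_\tau),\qquad(\mathbf v^{\rm ext}_\tau)^*=\omega_\tau\ \text{ on }\operatorname{ri}(\operatorname{dom}\omega_\tau).$$

**Theorem 2.2.** *Under the same assumptions, $(\vartheta^{\rm ext}_\tau,\mathbf w^{\rm ext}_\tau)$ and $(\mathbf v^{\rm ext}_\tau,\omega^{\rm ext}_\tau)$ are pairs of mutually conjugate functions in $\mathcal F(\mathbb R^n)$. Each of the four infima is attained when it is finite.*

**Corollary 2.1.** *Assume in addition that $\mathbf U$ is polyhedral, or that $\mathbf N=\ker B\cap\ker R\cap\mathbf U_\infty$ is a linear subspace. Then $\hat\vartheta^{\rm ext}_\tau=\vartheta^{\rm ext}_\tau$ and $\hat{\mathbf v}^{\rm ext}_\tau=\mathbf v^{\rm ext}_\tau$, so both theorems hold for the control form.*

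The subspace condition is the hypothesis of Rockafellar (1970, Theorem 9.2). That theorem is cited for Lemma 1.1 of [HW], but its hypothesis is omitted there. The next example shows that some extra condition is needed.

**Example 2.1.** Take $n=1$, $m=2$, $\tau=0$, $T=1$, $A=0$, $B=(1\ \ 0)$, $P=Q=1$, $R=0$ and

$$\mathbf X=(-\infty,-1],\qquad\mathbf U=\{u\mid u_1>0,\ u_2\ge u_1^2+1/u_1\}.$$

Then $B\mathbf U=(0,\infty)$, $B\mathbf U_\infty=\{0\}$, $\mathbf Y=(-\infty,0]$ and $G=\delta_{\mathbf Y}$. Both hypotheses hold, with $x(t)=t-3$.

Every arc of finite cost in Problem 2.5 is absolutely continuous, strictly increasing and at most $-1$. Therefore $\hat\vartheta^{\rm ext}_0(-1)=+\infty$ and $\hat{\mathbf v}^{\rm ext}_0\ge1+\delta_{\mathbf X}$. For $\xi<-1$, the affine arc from $\xi$ to $-1$ gives $\vartheta_0(\xi)\le\xi^2$. Thus

$$\operatorname{cl}\vartheta_0(-1)\le1<\hat\vartheta^{\rm ext}_0(-1).$$

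In Problem 2.2 we have $\operatorname{dom}\omega_0=[0,\infty)$ and $F^*(p)\ge-p-\frac12$. Arcs of finite cost satisfy $y(1)\le0$. So for every $\eta>0$,

$$(\hat{\mathbf v}^{\rm ext}_0)^*(\eta)\le-\eta-1<-\eta-\tfrac12\le\omega_0(\eta).$$

**Remark 2.1.** The statement in [HW] includes $\tau=T$. If no jump is allowed on the interval $\{T\}$, Theorem 2.1 is immediate in that case, because

$$\vartheta_T=\vartheta^{\rm ext}_T=f_Q+\delta_{\mathbf X},\qquad\omega_T=\omega^{\rm ext}_T=f_{Q^{-1}}+\delta_{-\overline{\mathbf Y}},\qquad\mathbf v^{\rm ext}_T=f_Q,\qquad\mathbf w^{\rm ext}_T=f_{Q^{-1}}.$$

If a jump is allowed, the statement can fail at $\tau=T$. For $n=m=1$, $A=R=0$, $B=P=Q=1$, $\mathbf X=\mathbb R$ and $\mathbf U=[0,\infty)$, one gets $\vartheta^{\rm ext}_T(-1)=0<\frac12=\operatorname{cl}\vartheta_T(-1)$.

## 3. FORMULATION AS A PAIR OF CONVEX CONTROL SYSTEMS

By a *system* we mean any quadruple $(F,r,A,B)$ with $F\in\mathcal F(\mathbb R^n)$, $r\in\mathcal F(\mathbb R^m)$ and matrices $A,B$ of matching sizes. The definitions of $G$ and $I$ make sense for every system. So does Problem 2.1, and we write $V_\ell$ for its value function when $f_Q$ is replaced by a terminal cost $\ell$.

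The *primal system* is the one from Section 2, and the *dual system* is $(G,F^*,-A^*,\mathrm{Id})$. Taking $\dot y+A^*y$ as the control shows that Problem 2.2 is the control problem of the dual system, with terminal cost $f_{Q^{-1}}$ and initial state $-\eta$. Since $F^{**}=F$, the functional $I$ of the dual system is $J$.

A system is *strictly feasible* if there are $\bar x\in\mathbf{AC}$ and $\bar u\in\mathbf L^1$ with

$$\dot{\bar x}=A\bar x+B\bar u,\qquad\int r(\bar u)\,dt<+\infty,\qquad\bar x(t)\in\operatorname{int}(\operatorname{dom}F)\ \text{ for all }t.$$

**Lemma 3.1.** *Under Hypotheses 1 and 2, the primal and dual systems are strictly feasible.*

*Proof.* For the dual system, take a constant arc $y_0\in\operatorname{int}\mathbf Y$ with the control $A^*y_0$, and recall that $F^*$ is finite.

For the primal system, let $x$ be the arc in Hypothesis 2. The integrable function $\dot x-Ax$ has values in $B\mathbf U$ a.e. It is therefore an $\mathbf L^1$ limit of simple functions with values in $B\mathbf U$. Write these as $Bu_j$, with $u_j$ simple and $\mathbf U$-valued, so that $\int r(u_j)\,dt<+\infty$. The trajectories of $u_j$ starting at $x(\tau)$ converge uniformly to $x$. For large $j$ they stay in $\operatorname{int}\mathbf X$. ∎

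## 4. PROOF OF MAIN RESULTS

We begin with two lemmas. The first says that continuous functions suffice to make (2) sharp.

**Lemma 4.1.** *For $f\in\mathcal F(\mathbb R^k)$ and every finite $\mathbb R^k$-valued measure $\nu$,*

$$S_f(\nu)=\sup_{z\in\mathbf C}\Big\{\int\langle z,d\nu\rangle-\int f(z)\,dt\Big\}.$$

*Proof.* Call the supremum $s$. A continuous $z$ with $\int f(z)\,dt<+\infty$ has all its values in $\overline{\operatorname{dom}f}$, so $s\le S_f(\nu)$ by (2).

Let $\mathbf Z=\operatorname{epi}f$ and $\lambda=dt+|\nu|$. Let $q$ be the density of the $\mathbb R^{k+1}$-valued measure $(\nu,-dt)$ with respect to $\lambda$, so that $|q|\le1$. Since $\sigma_{\mathbf Z}(a,-1)=f^*(a)$ and $\sigma_{\mathbf Z}(\pi,0)=\sigma_{\operatorname{dom}f}(\pi)$, positive homogeneity gives

$$S_f(\nu)=\int\sigma_{\mathbf Z}(q)\,d\lambda .$$

Let $\Pi$ be the Euclidean projection onto $\mathbf Z$. If $c:[\tau,T]\to\mathbb R^{k+1}$ is continuous, then $\Pi(c)=(z,\alpha)$ is continuous and $\alpha\ge f(z)$. Hence

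$$\int\langle q,\Pi(c)\rangle\,d\lambda=\int\langle z,d\nu\rangle-\int\alpha\,dt\le s.$$

As $\Pi$ is Lipschitz and $q$ is bounded, this bound extends by density to every $\lambda$-integrable $c$. Apply it to $c=jq$ for $j=1,2,\dots$ For any $e\in\mathbf Z$, expanding $|\Pi(jq)-jq|^2\le|e-jq|^2$ yields

$$\langle q,\Pi(jq)\rangle\ge\langle q,e\rangle-\frac{|e|^2}{2j}.$$

The functions on the left are thus uniformly bounded below, and their lower limit is at least $\sigma_{\mathbf Z}(q)$. Fatou's lemma gives $S_f(\nu)\le s$. ∎

**Lemma 4.2.** *For every strictly feasible system, every convex $\ell:\mathbb R^n\to\mathbb R$ and every $\eta\in\mathbb R^n$,*

$$V_\ell^*(\eta)=\min\{I(y)+\ell^*(-y(T^+))\mid y\in\mathbf{BV},\ y(\tau^-)=-\eta\}. \tag{4}$$

*Proof.* To each $(w,u,b)\in\mathbf C\times\mathbf L^1\times\mathbb R^n$ associate the arc and the cost

$$x(t)=b-\int_t^T(Aw+Bu)\,ds,\qquad\Phi(w,u,b)=\int[F(w)+r(u)]\,dt+\ell(b)-\langle\eta,x(\tau)\rangle .$$

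For $z\in\mathbf C$, put

$$\varphi(z)=\inf\{\Phi(w,u,b)\mid w-x=z\}.$$

Then $\varphi$ is convex and $\varphi(0)=-V_\ell^*(\eta)$.

The function $\varphi$ is bounded above near $0$. To see this, take $u=\bar u$ and $b=\bar x(T)$, solve $\dot x=A(x+z)+B\bar u$ with $x(T)=b$, and put $w=x+z$. As $z\to0$, both $x$ and $w$ tend uniformly to $\bar x$. Moreover, $F$ is continuous on $\operatorname{int}(\operatorname{dom}F)$, and hence bounded near the compact set $\bar x([\tau,T])$. By (F2), we conclude that $V_\ell^*(\eta)=\min\varphi^*$.

Every element of $\mathbf C^*$ is $dy$ for exactly one $y\in\mathbf{BV}$ with $y(\tau^-)=-\eta$. By (1),

$$\int\langle x,dy\rangle=\langle b,y(T^+)\rangle+\langle\eta,x(\tau)\rangle-\int\langle y,Aw+Bu\rangle\,dt .$$

Consequently,

$$\begin{aligned}\int\langle w-x,dy\rangle-\Phi(w,u,b)={}&\Big[\int\langle w,dy+A^*y\,dt\rangle-\int F(w)\,dt\Big]\\&+\Big[\int\big(\langle u,B^*y\rangle-r(u)\big)\,dt\Big]+\Big[\langle b,-y(T^+)\rangle-\ell(b)\Big].\end{aligned}$$

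The supremum of the left side over $(w,u,b)$ is $\varphi^*(dy)$, and the three brackets involve independent variables. The supremum of the first is $S_F(dy+A^*y\,dt)$, by Lemma 4.1. That of the second is at most $\int G(y)\,dt$ by Fenchel's inequality, and equality follows from Lemma 4.1 applied to $r$ and $B^*y\,dt$. That of the third is $\ell^*(-y(T^+))$. Thus $\varphi^*(dy)=I(y)+\ell^*(-y(T^+))$. ∎

### 4.1. Proof of Proposition 2.1

Let $x$ and $y$ be admissible arcs of finite cost for $\vartheta^{\rm ext}_\tau(\xi)$ and $\mathbf w^{\rm ext}_\tau(\eta)$. Define

$$(\tilde x,\tilde y)(t)=(x(t^+),y(t^-))\ \text{ for }t>\tau,\qquad(\tilde x,\tilde y)(\tau)=(x(\tau^-),y(\tau^+)).$$

The values $y(\tau^-)$ and $y(T^+)$ do not occur here, so $\tilde x\in\mathbf X$ and $\tilde y\in\overline{\mathbf Y}$ everywhere on $[\tau,T]$. Using $\tilde x,\tilde y$ as the integrands in (1) changes the two integrals by the opposite amounts $\mp\langle dx(\{\tau\}),dy(\{\tau\})\rangle$. Adding and subtracting $\int\langle Ax,y\rangle\,dt$, and applying (2) twice, we get

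$$\langle x(T^+),y(T^+)\rangle+\langle\xi,\eta\rangle=\int\langle\tilde x,dy+A^*y\,dt\rangle+\int\langle\tilde y,dx-Ax\,dt\rangle\le J(x)+I(y).$$

Since $-\langle x(T^+),y(T^+)\rangle\le f_Q(x(T^+))+f_{Q^{-1}}(y(T^+))$, the two costs add up to at least $\langle\xi,\eta\rangle$. This is the first inequality. The second follows by exchanging the roles of $x$ and $y$. ∎

### 4.2. Proof of Theorems 2.1 and 2.2

By Lemma 3.1, formula (4) holds for both systems. Let $W_\ell$ be the value function of Problem 2.2 with $\ell$ in place of $f_{Q^{-1}}$. For the dual system, (4) reads

$$W_\ell^*(\xi)=\min\{J(x)+\ell^*(-x(T^+))\mid x\in\mathbf{BV},\ x(\tau^-)=\xi\}. \tag{5}$$

First take $\ell=f_Q$ in (4) and $\ell=f_{Q^{-1}}$ in (5). This gives

$$\vartheta_\tau^*=\mathbf w^{\rm ext}_\tau,\qquad\omega_\tau^*=\mathbf v^{\rm ext}_\tau. \tag{6}$$

The convex functions $\vartheta_\tau$ and $\omega_\tau$ are proper. Indeed, neither is identically $+\infty$ by Lemma 3.1, while $\vartheta_\tau\ge0$ and $\omega_\tau\ge\mathbf w^{\rm ext}_\tau=\vartheta_\tau^*>-\infty$.

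Next take $\ell_1(b)=(f_{Q^{-1}}+\delta_{\overline{\mathbf Y}})^*(-b)$ in (4) and $\ell_2(b)=(f_Q+\delta_{\mathbf X})^*(-b)$ in (5). Both are finite because $Q$ is positive definite. We obtain

$$\omega^{\rm ext}_\tau=V_{\ell_1}^*+\delta_{-\overline{\mathbf Y}},\qquad\vartheta^{\rm ext}_\tau=W_{\ell_2}^*+\delta_{\mathbf X},$$

so these two functions are lower semicontinuous. Now (3), (F1), (6) and Proposition 2.1, used in this order, give

$$\vartheta^{\rm ext}_\tau\le\operatorname{cl}\vartheta_\tau=\vartheta_\tau^{**}=(\mathbf w^{\rm ext}_\tau)^*\le\vartheta^{\rm ext}_\tau,$$

$$\omega^{\rm ext}_\tau\le\operatorname{cl}\omega_\tau=\omega_\tau^{**}=(\mathbf v^{\rm ext}_\tau)^*\le\omega^{\rm ext}_\tau .$$

Equality therefore holds throughout, and Theorem 2.1 follows from the last part of (F1). By (6) and (F1), $\mathbf w^{\rm ext}_\tau$ and $\mathbf v^{\rm ext}_\tau$ belong to $\mathcal F(\mathbb R^n)$, so the same equalities give the conjugate pairs in Theorem 2.2. The infima are attained because (4) and (5) are minima. ∎

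### 4.3. Proof of Corollary 2.1

This subsection only compares Problems 2.3 and 2.5, and is not used for the theorems.

Let $\theta\in\ker R\cap\mathbf U_\infty$, $u_0\in\mathbf U$ and $y\in\mathbf Y$. Then $G(y)\ge\langle y,B(u_0+s\theta)\rangle-r(u_0)$ for all $s>0$, so $\sigma_{\mathbf Y}(B\theta)\le0$. Together with $G^*(Bu)\le r(u)$, this gives $\vartheta^{\rm ext}_\tau\le\hat\vartheta^{\rm ext}_\tau$ and $\mathbf v^{\rm ext}_\tau\le\hat{\mathbf v}^{\rm ext}_\tau$.

For the converse, we claim that there is a constant $c$ such that every $u\in\mathbf U$ admits $u'\in\mathbf U$ with

$$Bu'=Bu,\qquad Ru'=Ru,\qquad|u'|\le c(1+|Bu|+|Ru|).$$

For polyhedral $\mathbf U$ this follows from the bound of Hoffman (1952): a consistent system of linear inequalities with a fixed matrix has a solution of norm at most a constant times the norm of the right-hand side. If $\mathbf N$ is a subspace, let $u'$ be the projection of $u$ onto $\mathbf N^\perp$, which lies in $\mathbf U$. If the bound failed, there would be $u_j\in\mathbf U\cap\mathbf N^\perp$ with $|u_j|>j(1+|Bu_j|+|Ru_j|)$. A cluster point of $u_j/|u_j|$ would then be a unit vector in $\mathbf N\cap\mathbf N^\perp$, which is impossible.

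Note that $r(u')=r(u)$. Since $|Ru|^2\le2\|R\|\,r(u)$, we may enlarge $c$ and replace $|Ru|$ by $r(u)$ in the bound.

Suppose $s=G^*(v)$ is finite. As $G^*=\operatorname{cl}h$, there are $u_j\in\mathbf U$ with $Bu_j\to v$ and $r(u_j)\to s$. A cluster point $u$ of the bounded sequence $u_j'$ satisfies

$$Bu=v,\qquad r(u)\le s,\qquad|u|\le c(1+|v|+s). \tag{7}$$

Suppose next that $s=\sigma_{\mathbf Y}(p)$ is finite, and fix $v_0\in\operatorname{dom}G^*$. Then $G^*(v_0+jp)\le G^*(v_0)+js$. Let $u_j$ be given by (7) for $v=v_0+jp$. The sequence $u_j/j$ is bounded and $f_R(u_j/j)\to0$. Any cluster point $\theta$ satisfies

$$B\theta=p,\qquad\theta\in\ker R\cap\mathbf U_\infty,\qquad|\theta|\le c(|p|+s). \tag{8}$$

Conditions (7) and (8) define multifunctions of $(v,s)$ and $(p,s)$ with closed graphs. Such multifunctions are Borel measurable and closed-valued, so they have Borel selections on their domains (Rockafellar and Wets, 2009, Corollary 14.6).

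Given $x$ with $J(x)<+\infty$, apply these selections to $(\dot x-Ax,\,G^*(\dot x-Ax))$ and $(\pi_x,\,\sigma_{\mathbf Y}(\pi_x))$. The bounds in (7) and (8) make $u$ and $\theta$ integrable. Thus $(x,u,\theta)$ is admissible in Problem 2.5. Since $\sigma_{\mathbf Y}\ge0$, its cost is at most $J(x)+f_Q(x(T^+))$. The arc $x$ is unchanged, so both reverse inequalities follow. ∎

## 5. CONCLUSIONS AND FUTURE WORK

Under Hypotheses 1 and 2 and for $\tau<T$, the duality between Problems 2.1–2.4 follows from formula (4) and weak duality. Representing extended arcs by impulsive controls is a separate question, and it requires an additional condition on the data.

Two features of the LQ problem keep the proof short. The running cost separates state and control, so the conjugate in Lemma 4.2 splits into three terms. The data do not depend on time, so a single projection suffices in Lemma 4.1. The general theories cited in the introduction need neither feature. It would be interesting to see how far the projection argument extends to time-dependent constraints.
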